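\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lc}{\langle}
\newcommand{\rc}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Breakdown of the Large Sample Limit\\ in Batch-Normalized ReLU Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sampled control problem of Bo, Capponi and Liao for a continuous-depth ReLU network with batch normalization. We let the constant $\iota$ added to the batch variance depend on the sample size $N$. Without injected noise, the sampled and population values are asymptotically equal for bounded i.i.d.\ data if $\iota\geq C/(\log N)^2$. For $\iota\leq c/(\log N)^2$ and any fixed penalties, we give a three-dimensional example in which neither the values nor the minimizers converge to their population counterparts.

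We also find the best dimension-free constant for overfitting. With horizon $T$ and weights of operator norm at most $K$, label noise cannot be fitted at bounded cost if $\limsup KT/(\sqrt\iota\log N)<3/2$. Examples with large dimension, zero-padded inputs and small penalties show that $3/2$ cannot be increased. Without the penalty on the derivative of the weights, the best constant is $1/2$. Injected noise whose size is a small negative power of $N$ prevents overfitting for every $\iota$.
\end{abstract}

\section{Introduction}

We study a system of $N$ samples in $\R^d$ which share a control $\theta=(w,b)$ and interact through batch normalization:
\begin{align}\label{eq:model}
\frac{d}{dt}X^i(t)=\big(w(t)\hat X^i(t)+b(t)\big)^+,\qquad
\hat X^i_l=\frac{X^i_l-\bar X_l}{\sqrt{\frac1N\sum_{j=1}^N(X^j_l-\bar X_l)^2+\iota}}.
\end{align}
Here $l=1,\ldots,d$ indexes the coordinates, or \emph{channels}, $\bar X_l=\frac1N\sum_jX_l^j$, and the positive part is taken coordinatewise. Given labels $Y^i$, the control minimizes
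\begin{align}\label{eq:cost}
j_N(\theta):=\frac1N\sum_{i=1}^N\left(\alpha|X^i(T)-Y^i|^2+\beta\int_0^T|X^i(t)-Y^i|^2dt\right)+\int_0^T\{\lambda_1|\theta|^2+\lambda_2|\theta'|^2\}dt
\end{align}
subject to $\|w(t)\|_{\rm op}\leq K$ and $|b(t)|\leq K$.

\citet[Theorem 5.1]{BCL} prove that, in a class of mean-field problems with this cost, the optimal values converge to the value of a population problem. They also prove that limit points of minimizers are optimal for that problem. Their motivating example of interaction is batch normalization \citep{IS}, in which $\iota>0$ is a small constant introduced for numerical stability. Their theorem covers \eqref{eq:model} for fixed $\iota$ and $\lambda_2>0$. Our objective is to determine how far it can be made uniform in $\iota$.

One might expect complete uniformity. The mean square velocity in \eqref{eq:model} is bounded independently of $\iota$, the weights are bounded and penalized in $H^1$, and $\iota$ looks negligible when the inputs have a nondegenerate law.

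Our \emph{main result} is that uniformity ends at $\iota\asymp(\log N)^{-2}$. Below this level, for suitable data, optimal weights make a batch variance collapse and fit labels which are pure noise. The relevant quantities are
\begin{align}\label{eq:Lambda}
\Lambda_N:=\frac{KT}{\sqrt{\iota_N}\,\log N},\qquad
\gamma:=\begin{cases}3/2&\text{if }\lambda_2>0,\\ 1/2&\text{if }\lambda_2=0.\end{cases}
\end{align}
If $\limsup\Lambda_N<\gamma$, then controls of bounded cost cannot fit label noise, in any dimension. If $\liminf\Lambda_N>\gamma+6/k$, then the large sample limit fails in dimension $k+2$, for inputs padded with two zeros and sufficiently small penalties. In this dimension-free sense, the derivative penalty lowers the critical value of $\iota$ by a factor of exactly nine.

The two bounds on the constant have different sources. A shallow network can interpolate $N$ signs with $N+1$ neurons and, in high dimension, with total weight close to $N^{1/2}$. We run these neurons one after another in depth. Bounded weights then record the labels at an amplitude close to $N^{-1/2}$. Weights with bounded derivative lose a further factor $N$, because they must switch $N$ times. Normalization then amplifies the record by almost $e^{KT/\sqrt\iota}=N^{\Lambda_N}$. For the converse, we cover the reachable set by the outputs of a randomized Runge--Kutta scheme. Its order is $3/2$ for $H^1$ controls and $1/2$ for bounded controls.

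\medskip
\noindent{\bf Connections to Earlier Work.}
The closest work is \cite{BCL}, which leaves the speed of convergence open. \cite{EHL} obtain quantitative results without interaction. \cite{LMMZ} obtain rates for interacting systems with smooth coefficients, under short-time or convexity hypotheses. \cite{Marion} proves a generalization bound for neural ODEs whose weights are Lipschitz in depth, with a constant exponential in the size of the weights; see also \cite{HR}. These are upper bounds. Our example shows that, for \eqref{eq:model}, any algebraic rate must carry a constant exponential in $\iota^{-1/2}$ (Remark~\ref{rem:constant}).

Interpolation by controlled ODEs is studied by \cite{CLT}, \cite{RZ} and \cite{ALZ}. In our construction the width, the horizon and, when $\lambda_2>0$, the $H^1$ norm of the weights all stay bounded as $N$ grows. The total weight $N^{1/2}$ for shallow interpolation appears in \cite{BELM}.

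Several qualitative effects of normalization are known. Scale invariance can neutralize weight decay \citep{vL}, and gradients and Lipschitz constants can grow exponentially with depth \citep{YPRSS,SHDJ}. \cite{DGA} report increased memorization during training, while \cite{Than} studies how normalization can reduce Lipschitz constants. To our knowledge, the relation between $\iota$ and $N$ at which the regularized problem loses its large sample limit has not been determined before. That additive noise limits the capacity of layered networks was shown by \cite{FA} through data processing. Section~\ref{sec:noise} uses a continuous-time form of that idea.

\medskip
Section~\ref{sec:problem} formulates the problem and states the main results. Section~\ref{sec:positive} proves the convergence statements, and Section~\ref{sec:negative} constructs the counterexamples. Section~\ref{sec:noise} adds noise. Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in the Appendix.

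\section{Sampled Control Problem and Main Results}\label{sec:problem}

\subsection{Sampled and Population Problems}

Fix $T,K,\alpha,\lambda_1>0$ and $\beta,\lambda_2\geq0$, and let $\iota=\iota_N\in(0,1]$. Set
\[
\Theta:=\{(w,b)\in\R^{d\times d}\times\R^d;\ \|w\|_{\rm op}\leq K,\ |b|\leq K\},\qquad \U:=H^1((0,T);\Theta).
\]
We write $|\theta|$ for the Euclidean norm of all entries of $\theta$. Throughout we assume:
\begin{itemize}
\item[{\bf(A)}] The pairs $(X^i(0),Y^i)$ are i.i.d.\ with a compactly supported law $\nu$ on $\R^d\times\R^d$.
\end{itemize}
Unless stated otherwise, $C$ denotes a constant depending only on $d,K,T,\alpha,\beta$ and the support of $\nu$.

On any probability space, let $H$ be the space of square integrable $\R^d$-valued variables. We use $\|\cdot\|$ and $\lc\cdot,\cdot\rc$ for $L^2$ norms and inner products, also for scalar variables. For $x\in H$, let $\bar x_l$ be the mean of its $l$-th coordinate and define
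\[
\hat x_l:=\frac{x_l-\bar x_l}{\sqrt{\|x_l-\bar x_l\|^2+\iota}},\qquad F(\theta,x):=(w\hat x+b)^+.
\]
The derivative of $u\mapsto u/\sqrt{\|u\|^2+\iota}$ has operator norm at most $(\|u\|^2+\iota)^{-1/2}$. Centering is an orthogonal projection, and $\|\hat x\|^2\leq d$. Hence, with $L:=K/\sqrt\iota\geq K$,
\begin{align}\label{eq:F}
F(0,x)=0,\qquad \|F(\theta,x)-F(\vartheta,y)\|\leq\sqrt{d+1}\,|\theta-\vartheta|+L\|x-y\|,\quad \theta,\vartheta\in\Theta.
\end{align}
In particular, $\|F\|\leq M:=\sqrt{d+1}\max_\Theta|\theta|$. The equation $X'=F(\theta,X)$ is therefore well posed, and
\begin{align}\label{eq:displacement}
\|X(t)-X(s)\|\leq\sqrt{d+1}\int_s^t|\theta(u)|du\leq M(t-s),\qquad s\leq t.
\end{align}
Note also that $e^{LT}=N^{\Lambda_N}$.

On $\{1,\ldots,N\}$ with the uniform measure, this equation is \eqref{eq:model}. With $\pi:=\alpha\delta_T+\beta\,dt$, the cost \eqref{eq:cost} becomes
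\[
j_N=\ell_N+R,\qquad \ell_N(\theta):=\int\|X(t)-Y\|^2\pi(dt),\qquad R(\theta):=\int_0^T\{\lambda_1|\theta|^2+\lambda_2|\theta'|^2\}dt.
\]
The same formulas on $(\R^{2d},\nu)$ define the population cost $j(\theta)$.

A \emph{control} is a random element of $\U$, which may depend on the data in any way. Define
\[
J_N(\theta):=\Ex[j_N(\theta)],\qquad V_N:=\inf_\theta J_N(\theta)=\Ex\Big[\inf_{\U}j_N\Big],\qquad V_\infty:=\inf_\U j.
\]
The two expressions for $V_N$ agree because $j_N$ is continuous on the separable space $\U$. For the same reason, strict and relaxed controls give the same value. A sequence of controls is \emph{minimizing} if $J_N(\theta_N)-V_N\to0$.

\begin{remark}
For fixed $\iota$, we have $|\frac{d}{dt}X^i|\leq L|X^i-\bar X|+K$ and $|\bar X|\leq C$. All trajectories thus stay in a ball independent of $N$ and $\theta$. After a cutoff which does not affect them, the drift and the batch function $x\mapsto(x_l,x_l^2)_{l\leq d}$ are globally Lipschitz. For $\lambda_2>0$, Theorem~5.1 of \cite{BCL} then gives $V_N\to V_\infty$.
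\end{remark}

Let $\tilde Y^i:=\Ex[Y^i|X^i(0)]$ and $\zeta^i:=Y^i-\tilde Y^i$. The Bayes risk is $\B:=(\alpha+\beta T)\Ex|\zeta^1|^2$. Expanding the square gives
\begin{align}\label{eq:expand}
\Ex[\ell_N(\theta)]=\B+\Ex\int\|X(t)-\tilde Y\|^2\pi(dt)-2\Ex\int\lc\zeta,X(t)\rc\pi(dt).
\end{align}
In the population problem $X(t)$ is a function of $X(0)$, so the last term is absent and $j\geq\B+R$.

We say that $\nu$ has \emph{pure label noise} if $\tilde Y^i=X^i(0)$. In this case $j(0)=J_N(0)=\B$. Hence, for every $\iota$, we have $V_\infty=\B$, and $\theta=0$ is the unique population minimizer.

\subsection{Main Results}

Recall $\Lambda_N$ and $\gamma$ from \eqref{eq:Lambda}.

\begin{theorem}\label{thm:positive}
Let {\bf(A)} hold, in any dimension $d$.
\begin{itemize}
\item[{\rm(i)}] We have $\Ex[\sup_\U|j_N-j|]\leq CN^{\Lambda_N-1/(2d+4)}$. In particular, if $\limsup\Lambda_N<1/(2d+4)$, then $V_N-V_\infty\to0$, and $\Ex[j(\theta_N)]-V_\infty\to0$ for every minimizing sequence.
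\item[{\rm(ii)}] Suppose that $\limsup\Lambda_N<\gamma$. Then $\liminf\Ex[\ell_N(\theta_N)]\geq\B$ whenever $\sup_NJ_N(\theta_N)<\infty$. If, in addition, $\nu$ has pure label noise, then $V_N\to V_\infty$, and $\Ex[R(\theta_N)]\to0$ for every minimizing sequence.
\end{itemize}
\end{theorem}

For $k\geq1$ and $\eta\in[0,1]$, let $d=k+2$ and let $\nu_{k,\eta}$ be the law of
\begin{align}\label{eq:data}
X(0)=(U,\eta U'),\qquad Y=X(0)+\xi e_d.
\end{align}
Here $(U,U')$ is uniform on $[-1,1]^k\times[-1,1]^2$, $\xi$ is an independent fair sign, and $e_d$ is the last basis vector. This law has pure label noise, and $V_\infty=\B=\alpha+\beta T$.

\begin{theorem}\label{thm:negative}
Let $k\geq1$.
\begin{itemize}
\item[{\rm(i)}] Fix one of the cases $\lambda_2>0$ and $\lambda_2=0$, and let $\Lambda>\gamma+6/k$. There exist $\lambda_0,g_0>0$ such that, for $\nu=\nu_{k,0}$ and $\lambda_1,\lambda_2\leq\lambda_0$,
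\begin{align}\label{eq:gap}
\liminf_{N\to\infty}\Lambda_N\geq\Lambda\quad\Longrightarrow\quad\limsup_{N\to\infty}V_N\leq V_\infty-g_0.
\end{align}
\item[{\rm(ii)}] For arbitrary $\lambda_1>0$ and $\lambda_2\geq0$, there exist $\eta,g_0,\Lambda\in(0,\infty)$ such that \eqref{eq:gap} holds for $\nu=\nu_{k,\eta}$.
\end{itemize}
In both cases, if $\liminf\Lambda_N\geq\Lambda$, then every minimizing sequence satisfies
\begin{align}\label{eq:nonconvergence}
\liminf_{N\to\infty}\Ex\int_0^T|\theta_N|dt>0,\qquad \liminf_{N\to\infty}\Ex[j(\theta_N)]>V_\infty.
\end{align}
\end{theorem}

Letting $k\to\infty$ in (i) shows that $\gamma$ cannot be replaced by a larger number in Theorem~\ref{thm:positive}(ii). In (ii), the initial batch variances converge to positive constants. The next result shows that the optimizer itself makes one of them small.

\begin{corollary}\label{cor:collapse}
In either case of Theorem~\ref{thm:negative}, let $\liminf\Lambda_N\geq\Lambda$ and $0<\Lambda'<\gamma$. Along every minimizing sequence, with probability tending to one,
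\[
\min_{t\in[0,T]}\ \min_{l\leq d}\ \|X_l(t)-\bar X_l(t)\|<\frac{KT}{\Lambda'\log N}.
\]
\end{corollary}

\section{Persistence of the Large Sample Limit}\label{sec:positive}

Part (i) of Theorem~\ref{thm:positive} is a standard stability estimate. Part (ii) rests on a covering of the reachable set which does not depend on the labels.

\subsection{Covering the Reachable Set}

We use the randomized Runge--Kutta scheme of \cite{Stengle} and \cite{KW}. It plays the role that random sampling plays in Maurey's method \citep{Pisier}. Let $D(\theta):=\|\theta'\|_{L^2(0,T)}$ if $\lambda_2>0$, and $D(\theta):=0$ if $\lambda_2=0$.

\begin{lemma}\label{lem:cover}
Let $F:\Theta\times H\to H$ be any map satisfying \eqref{eq:F} with some $L\geq K$, and fix $X(0)\in H$. Let $n\geq\max\{2,TL^2\}$ be an integer. There is a set ${\cal N}\subset H$ with $\log|{\cal N}|\leq Cn\log n$ such that, for all $\theta\in\U$ and $t\in[0,T]$, the solution of $X'=F(\theta,X)$ satisfies
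\[
{\rm dist}(X(t),{\cal N})\leq C(L+D(\theta))e^{LT}n^{-\gamma}+Cn^{-1}.
\]
\end{lemma}

\begin{proof}
Set $h=T/n$, $t_m=mh$ and $I_m=[t_m,t_{m+1}]$, so that $hL^2\leq1$. For $(\vartheta,u)\in\Theta\times[0,h]$, define
\[
\Psi_{\vartheta,u}(x):=hF\big(\vartheta,x+uF(\vartheta,x)\big).
\]
This map is $hL(1+hL)$-Lipschitz in $x$ and $CLh$-Lipschitz in $(\vartheta,u)$. Choose an $n^{-2}$-net ${\cal G}\subset\Theta\times[0,h]$ with at most $n^C$ points. Let ${\cal N}$ consist of all points $y_0,\ldots,y_n$ of all sequences
\[
y_0=X(0),\qquad y_{m+1}=y_m+\Psi_{\vartheta_m,u_m}(y_m),\qquad(\vartheta_m,u_m)\in{\cal G}.
\]
The bound on $|{\cal N}|$ follows.

Fix $\theta\in\U$. Let $\omega_m$ be its oscillation on $I_m$, and put $o_m:=\sqrt{d+1}\,\omega_m+LMh$. By \eqref{eq:F} and \eqref{eq:displacement}, the function $(s,t)\mapsto F(\theta(s),X(t))$ has oscillation at most $o_m$ on $I_m\times I_m$. We have both $\sum_m\omega_m^2\leq Cn$ and $\sum_m\omega_m^2\leq h\|\theta'\|_{L^2}^2$. Therefore
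\begin{align}\label{eq:A}
A:=h\Big(\sum_mo_m^2\Big)^{1/2}\leq C(L+D(\theta))n^{-\gamma}.
\end{align}

Let $s_m$ be independent and uniform on $I_m$. The vectors
\[
e_m:=X(t_{m+1})-X(t_m)-hF(\theta(s_m),X(s_m))
\]
are independent and centered, and $\|e_m\|\leq ho_m$. Doob's inequality gives $\Ex[\max_p\|\sum_{m<p}e_m\|^2]\leq4A^2$. Fix a realization of $(s_m)$ for which all partial sums have norm at most $2A$.

Next, the oscillation bound gives
\[
\|X(s_m)-X(t_m)-(s_m-t_m)F(\theta(s_m),X(t_m))\|\leq ho_m.
\]
Replacing $hF(\theta(s_m),X(s_m))$ by $\Psi_{\theta(s_m),s_m-t_m}(X(t_m))$ for every $m$ thus causes a total error of at most
\[
Lh^2\sum_mo_m\leq Lh\sqrt n\,A\leq\sqrt T\,A.
\]
Rounding each pair $(\theta(s_m),s_m-t_m)$ to a point $(\vartheta_m,u_m)\in{\cal G}$ adds a total error of at most $CLn^{-2}$. The corresponding sequence $(y_m)$ therefore satisfies
\[
\|X(t_p)-y_p\|\leq CA+CLn^{-2}+hL(1+hL)\sum_{m<p}\|X(t_m)-y_m\|.
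\]
The discrete Gronwall inequality multiplies the first two terms by at most $e^{LT(1+hL)}\leq e^Te^{LT}$. We conclude by \eqref{eq:A}, using \eqref{eq:displacement} between grid points.
\end{proof}

\begin{proposition}\label{prop:correlation}
Let {\bf(A)} hold, and let $F$, $L$ and $n$ be as in Lemma~\ref{lem:cover}, with $H=(\R^d)^N$ and $F$ deterministic. There is a random variable $Z\geq0$ with $\Ex[Z]\leq C\sqrt{n\log n/N}$ such that, for all $\theta\in\U$,
\begin{align}\label{eq:correlation}
\sup_{t\in[0,T]}|\lc\zeta,X(t)\rc|\leq Z+C(L+D(\theta))e^{LT}n^{-\gamma}+Cn^{-1}.
\end{align}
\end{proposition}

\begin{proof}
Condition on the inputs, which determine ${\cal N}$. All states $X(t)$ lie in a ball of $H$ of radius $C$. Projecting ${\cal N}$ onto this ball does not increase its distance to these states. For $y$ in the projected set, $\lc\zeta,y\rc$ is a sum of independent centered terms bounded by $C|y^i|/N$. By Hoeffding's lemma, it is sub-Gaussian with parameter $CN^{-1/2}$. The maximum of $|\lc\zeta,y\rc|$ over the projected set thus has conditional mean at most $C\sqrt{n\log n/N}$. Since $\|\zeta\|\leq C$, Lemma~\ref{lem:cover} shows that this maximum dominates the smallest $Z\geq0$ for which \eqref{eq:correlation} holds for all $\theta$. That $Z$ is measurable because $\U$ is separable.
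\end{proof}

\subsection{Convergence of Values and Minimizers}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:positive}}]
(i) Let $\nu_N$ be the empirical law of the data. Take an optimal coupling of $\nu_N$ and $\nu$ for the quadratic Wasserstein distance ${\cal W}_2$. On the coupling space, the sampled and population states solve the same equation $X'=F(\theta,X)$ from different initial points. By \eqref{eq:F}, they stay within distance $e^{LT}{\cal W}_2(\nu_N,\nu)$. Their norms are bounded by $C$, so
\[
\sup_\U|j_N-j|\leq Ce^{LT}{\cal W}_2(\nu_N,\nu).
\]
Cover the support of $\nu$ by at most $Ch^{-2d}$ disjoint cubes $Q$ of side $h\leq1$. Matching as much mass as possible inside each cube gives
\[
\Ex[{\cal W}_2^2(\nu_N,\nu)]\leq Ch^2+C\sum_Q\Ex|\nu_N(Q)-\nu(Q)|\leq C(h^2+h^{-d}N^{-1/2}).
\]
The choice $h=N^{-1/(2d+4)}$ proves (i).

(ii) Choose $p<1$ with $\limsup\Lambda_N<p\gamma$, and let $n=\lceil N^p\rceil$. Then $L=O(\log N)$, so $n\geq TL^2$ for large $N$. Moreover, $e^{LT}n^{-\gamma}$ is eventually bounded by a negative power of $N$. Bounded costs imply that $\Ex[D(\theta_N)]$ is bounded. Proposition~\ref{prop:correlation} now gives $\Ex[\sup_t|\lc\zeta,X(t)\rc|]\to0$, and the first assertion follows from \eqref{eq:expand}.

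Under pure label noise, $V_N\leq J_N(0)=\B$. A minimizing sequence then satisfies
\[
\B+o(1)\geq J_N(\theta_N)\geq\B-o(1)+\Ex[R(\theta_N)],
\]
which proves the remaining assertions.
\end{proof}

\section{Breakdown of the Large Sample Limit}\label{sec:negative}

In this section $\nu=\nu_{k,\eta}$ and $\Gamma:=\gamma+6/k$. Both parts of Theorem~\ref{thm:negative} follow from one construction.

\begin{proposition}\label{prop:construction}
Fix $\tau\in(0,T/8]$, $a\in(0,K]$, $\delta\in(0,K/8]$ and $0\leq\eta\leq\min\{1,\delta\tau/4\}$. Assume that
\begin{align}\label{eq:hyp}
\liminf_{N\to\infty}\frac{a(T-5\tau)}{\sqrt{\iota_N}\log N}>\Gamma,\qquad\text{and, if $\eta>0$,}\qquad
\liminf_{N\to\infty}\frac{\delta\tau}{4\sqrt{\iota_N}\log N}>\Gamma.
\end{align}
Then there are events $\Omega_N$ with $\Px(\Omega_N)\to1$ on which
\begin{align}\label{eq:gain}
\inf_\U j_N\leq\B-\alpha\tau\delta+81(\alpha+\beta T)\tau^2\delta^2+C_{T,\tau}(\lambda_1+\lambda_2)(a^2+\delta^2)+o(1).
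\end{align}
Here $C_{T,\tau}$ depends only on $T$ and $\tau$, and the term $o(1)$ is deterministic.
\end{proposition}

The control is built in five stages:
\begin{itemize}
\item[(1)] contract the last two channels until they are almost constant across the sample;
\item[(2)] write two functions of the input into them, whose difference is a tiny multiple of $\xi$;
\item[(3)] subtract one channel from the other;
\item[(4)] amplify the difference exponentially, at a scale below $\sqrt\iota$;
\item[(5)] enlarge it to a size which lowers the loss.
\end{itemize}

\subsection{Interpolation and Amplification}

Stage 2 uses the following lemma, whose proof is given in the Appendix.

\begin{lemma}\label{lem:interpolation}
Let $z_1,\ldots,z_N\in[-4,4]^k$ have mutual distances at least $h\in(0,1]$, and let $\xi\in\{-1,1\}^N$. There are unit vectors $v_m\in\R^{k+1}$ and real numbers $c_m$ such that
\[
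\xi^i=\sum_{m=1}^{N+1}c_m\big(v_m\cdot(z_i,1)\big)^+\quad(i\leq N),\qquad \sum_{m=1}^{N+1}|c_m|\leq C_k\sqrt N\,h^{-2}\log(2N).
\]
\end{lemma}

Stages 1, 4 and 5 keep the activation in its linear range. We say that channel $l$ \emph{receives} an affine function of $\hat X$ if this function is the $l$-th coordinate of $w\hat X+b$. A \emph{profile} is a vector $p\in\R^N$ with $\bar p=0$, $\|p\|=1$ and $\max_i|p^i|\leq4$. Define the increasing function
\[
\Phi(r):=r+\sqrt\iota\log r,\qquad r>0.
\]
The next lemma is also proved in the Appendix.

\begin{lemma}\label{lem:linear}
Suppose that $X_l(t_0)=x_0+r_0p$, where $x_0\in\R$, $r_0>0$ and $p$ is a profile. Let $g\geq0$ be continuous on $[t_0,t_1]$, and let $r$ solve
\begin{align}\label{eq:r}
r'=\pm\frac{gr}{\sqrt{r^2+\iota}},\qquad r(t_0)=r_0.
\end{align}
Then $r>0$, $|r'|\leq g$ and $\pm\frac{d}{dt}\Phi(r)\geq g$.

Suppose further that $q\in(0,1]$ satisfies $r/\sqrt{r^2+\iota}\leq q$ on $[t_0,t_1]$, which is automatic for $q=1$. If channel $l$ receives $g(t)(4q\pm\hat X_l)$, then
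\[
X_l(t)=x_0+4q\int_{t_0}^tg(s)ds+r(t)p.
\]
\end{lemma}

\subsection{Construction of the Control}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:construction}}]
By \eqref{eq:hyp}, we have $\sqrt\iota=O(1/\log N)$. Let $\Omega_N$ be the event that
\begin{itemize}
\item $|U^i-U^j|\geq N^{-3/k}$ for $i\neq j$;
\item every coordinate of $(U,U')$ has empirical standard deviation at least $1/2$;
\item $|\bar\xi|+|\lc\xi,X_d(0)\rc|\leq N^{-1/4}$.
\end{itemize}
The first condition fails with probability at most $N^2N^{-3}$. The other two hold with probability tending to one by Chebyshev's inequality, since $1/\sqrt3>1/2$. We work on $\Omega_N$ with $N$ large. All estimates below are uniform on this event.

Divide $[0,T]$ into consecutive intervals $I_1,\ldots,I_5$ of lengths $\tau,\tau,\tau,T-4\tau,\tau$. Put
\[
\varphi_s(t):=\min\{1,\tfrac2\tau{\rm dist}(t,\R\setminus I_s)\},\qquad\text{so that}\qquad\int\varphi_s(t)\,dt=|I_s|-\frac\tau2.
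\]
Any channel not mentioned in a stage receives zero and does not move. In particular, the first $k$ channels never move. Their normalized values $z_i\in\R^k$ lie in $[-4,4]^k$. They have mutual distances at least $N^{-3/k}/2$, because the normalizing denominators are at most $\sqrt2$. Lemma~\ref{lem:interpolation} provides $(v_m,c_m)$ with $\sum_m|c_m|\leq S$, where $S:=C_k'N^{1/2+6/k}\log N$. Set
\[
\kappa:=N^{-\Gamma}(\log N)^{-2},\qquad\text{so that}\qquad \kappa S=C_k'N^{1/2-\gamma}/\log N.
\]

\emph{Stage 1.} If $\eta=0$, do nothing. Otherwise each of the last two channels has the form $x_0+r_0p$, with $p$ a profile and $r_0\leq\eta$. Let each such channel $l$ receive $\delta\varphi_1(4-\hat X_l)$. By Lemma~\ref{lem:linear}, its final standard deviation $r$ satisfies
\[
\sqrt\iota\log r\leq\Phi(r)\leq\Phi(r_0)-\frac{\delta\tau}{2}\leq\eta-\frac{\delta\tau}{2}\leq-\frac{\delta\tau}{4}.
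\]
By \eqref{eq:hyp}, $r=o(\kappa)$. In both cases, the last two channels are now constant across the sample up to errors $o(\kappa)$, uniformly in $i$.

\emph{Stage 2.} Choose $N+1$ nonoverlapping subintervals of $I_2$, with lengths
\[
h_m:=\frac\tau2\Big(\frac1{N+1}+\frac{|c_m|}{S}\Big).
\]
Let $g_m$ be the symmetric tent function on the $m$-th subinterval with integral $\kappa|c_m|$. During this subinterval, $g_m(t)\,v_m\cdot(z,1)$ is received by channel $d$ if $c_m>0$, and by channel $d-1$ if $c_m<0$. The heights and slopes satisfy
\[
\max g_m=\frac{2\kappa|c_m|}{h_m}\leq\frac{4\kappa S}{\tau},\qquad |g_m'|\leq\frac{16\kappa S(N+1)}{\tau^2}.
\]
The heights are always $o(1)$. When $\lambda_2>0$, we have $\gamma=3/2$, and the slopes are also $o(1)$. The penalty for this stage is thus $o(1)$. Every sample moves by $O(\kappa S)=o(1)$. By positive homogeneity of the activation, $X^i_d-X^i_{d-1}$ increases by exactly $\kappa\xi^i$.

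\emph{Stage 3.} Channel $d-1$ is kept fixed from now on. Let
\[
\mu:=\max_i|X^i_{d-1}-\bar X_{d-1}|,\qquad \sigma:=\sqrt{\|X_{d-1}-\bar X_{d-1}\|^2+\iota}.
\]
Both numbers are $o(1)$. Let channel $d$ receive $\frac2\tau\varphi_3(\mu-\sigma\hat X_{d-1})$. This quantity is nonnegative for every sample, so $X_d$ increases by $\mu-X_{d-1}+\bar X_{d-1}$. The penalty and the displacement are $o(1)$.

At the end of this stage, $X_d^i-\bar X_d=\kappa(\xi^i+o(1))$ uniformly in $i$. Hence $X_d=\bar X_d+r_3p$, where $p$ is a profile and
\begin{align}\label{eq:signal}
r_3=\kappa(1+o(1)),\qquad\max_i|p^i-\xi^i|=o(1).
\end{align}

\emph{Stage 4.} Let $q:=1/\log N$. If $r_3\geq q\sqrt\iota$, do nothing. Otherwise, \eqref{eq:signal} and \eqref{eq:hyp} give
\[
\Phi(q\sqrt\iota)-\Phi(r_3)\leq\sqrt\iota\Big(1+\log\frac1{r_3}\Big)=(\Gamma+o(1))\sqrt\iota\log N\leq a\int\varphi_4(t)\,dt.
\]
Consider \eqref{eq:r} on $I_4$ with the plus sign, initial value $r_3$ and $g=a'\varphi_4$. Its final value is continuous in $a'$. This value equals $r_3$ for $a'=0$, and is at least $q\sqrt\iota$ for $a'=a$ by Lemma~\ref{lem:linear}. Choose $a'\in[0,a]$ for which it equals $q\sqrt\iota$. Then $r/\sqrt{r^2+\iota}\leq q$ throughout $I_4$.

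Let channel $d$ receive $a'\varphi_4(4q+\hat X_d)$. By Lemma~\ref{lem:linear}, the profile is unchanged, and the displacement is $O(q)=o(1)$. In both cases, the standard deviation $r_4$ at the end of the stage satisfies $q\sqrt\iota\leq r_4=o(1)$.

\emph{Stage 5.} Let channel $d$ receive $\delta\varphi_5(4+\hat X_d)$. Then $X_d(t)=\bar X_d(t)+r(t)p$, with $r(T)\leq\delta\tau/2+o(1)$. Moreover,
\[
\Phi(r(T))\geq\sqrt\iota\log(q\sqrt\iota)+\frac{\delta\tau}2=\frac{\delta\tau}2-o(1),
\]
because $\sqrt\iota=O(1/\log N)$. Since $r(T)$ is bounded above, $\sqrt\iota\log r(T)\leq o(1)$. It follows that $r(T)=\delta\tau/2+o(1)$.

\emph{The cost.} The resulting control is continuous and piecewise linear, and it takes values in $\Theta$ for large $N$. Only Stages 1, 4 and 5 contribute more than $o(1)$ to the penalty, so
\[
R(\theta)\leq C_{T,\tau}(\lambda_1+\lambda_2)(a^2+\delta^2)+o(1).
\]
Write $\Delta(t):=X(t)-X(0)$. Since $\|\xi\|=1$, every control satisfies
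\begin{align}\label{eq:loss}
\ell_N(\theta)=\B+\int\big\{\|\Delta(t)\|^2-2\lc\xi,\Delta_d(t)\rc\big\}\pi(dt).
\end{align}
In Stages 1 and 5, each active channel moves by at most $3\delta\tau$ in norm. Hence $\|\Delta(t)\|\leq9\delta\tau+o(1)$ for all $t$.

During Stage 1, $X_d(t)$ is an affine function of $X_d(0)$ with bounded coefficients. The definition of $\Omega_N$ then gives $\lc\xi,\Delta_d(t)\rc=o(1)$. This remains true during Stages 2--4, where the displacement is $o(1)$. During Stage 5, \eqref{eq:signal} gives $\lc\xi,\Delta_d(t)\rc=r(t)+o(1)$. Therefore
\[
2\int\lc\xi,\Delta_d(t)\rc\pi(dt)\geq\alpha\tau\delta-o(1).
\]
Inserting these estimates into \eqref{eq:loss} proves \eqref{eq:gain}.
\end{proof}

\subsection{Non-Convergence of Values and Minimizers}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:negative}}]
For (i), take $\eta=0$ and $a=K$. Choose $\tau\leq T/8$ with $(1-5\tau/T)\Lambda>\Gamma$, so that \eqref{eq:hyp} holds. Then choose $\delta$, and afterwards $\lambda_0$, so small that the third and fourth terms on the right of \eqref{eq:gain} sum to at most $\alpha\tau\delta/2$.

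For (ii), take $\tau=T/8$ and $a=\delta$. The same two terms are now $O(\delta^2)$. Choose $\delta$ so small that they sum to at most $\alpha\tau\delta/2$. Set $\eta=\min\{1,\delta\tau/4\}$ and $\Lambda=33K\Gamma/\delta$. Both conditions in \eqref{eq:hyp} follow from $\liminf\Lambda_N\geq\Lambda$.

In either case, let $g_0:=\alpha\tau\delta/2$. Then
\begin{align}\label{eq:pathwisegap}
\inf_\U j_N\leq\B-g_0+o(1)\quad\text{on }\Omega_N.
\end{align}
Outside $\Omega_N$ we use $j_N(0)=\B$. Taking expectations proves \eqref{eq:gap}.

By \eqref{eq:loss} and \eqref{eq:displacement}, we have $j_N(\theta)\geq\B-C\int_0^T|\theta|dt$. Together with \eqref{eq:gap}, this gives the first inequality in \eqref{eq:nonconvergence}. The second follows from
\[
j(\theta)\geq\B+R(\theta)\geq\B+\frac{\lambda_1}{T}\Big(\int_0^T|\theta|dt\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:collapse}}]
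Let $r_*:=KT/(\Lambda'\log N)$. Define $\tilde F$ like $F$, but normalize each centered channel $u$ by the map
\[
u\mapsto\frac{u}{\sqrt{\max\{\|u\|^2,r_*^2\}+\iota}}.
\]
This map is $r_*^{-1}$-Lipschitz and takes values in the unit ball. Hence $\tilde F$ satisfies \eqref{eq:F} with $L=K/r_*$, for which $e^{LT}=N^{\Lambda'}$.

Let $E_N$ be the event that the conclusion fails. On $E_N$, the trajectory under $\theta_N$ also solves $X'=\tilde F(\theta_N,X)$. Apply Proposition~\ref{prop:correlation} to $\tilde F$, with $n=\lceil N^p\rceil$ and $\Lambda'/\gamma<p<1$. By \eqref{eq:loss}, we have $j_N(\theta_N)\geq\B-Z_N$ on $E_N$, where $Z_N\to0$ in probability.

On the other hand, $j_N(\theta_N)-\inf_\U j_N$ is nonnegative and its mean tends to zero. By \eqref{eq:pathwisegap}, $j_N(\theta_N)\leq\B-g_0/2$ with probability tending to one. Hence $\Px(E_N)\to0$.
\end{proof}

\begin{remark}\label{rem:constant}
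In either example, suppose that $|V_N-V_\infty|\leq A(\iota)N^{-s}$ for all $N$ and $\iota$, with some $s>0$. The gap $g_0$ does not depend on the sequence $(\iota_N)$. Taking $N=\lfloor\exp(KT/(\Lambda\sqrt\iota))\rfloor$ therefore gives
\[
\liminf_{\iota\downarrow0}\sqrt\iota\,\log A(\iota)\geq sKT/\Lambda>0.
\]
Theorem~\ref{thm:positive}(i) supplies such an estimate with $A(\iota)=Ce^{KT/\sqrt\iota}$.
\end{remark}

\section{Regularization by Noise}\label{sec:noise}

The second regularization in \cite{BCL} is noise injection. Consider
\begin{align}\label{eq:noisy}
dX^i(t)=\big(w(t)\hat X^i(t)+b(t)\big)^+dt+\varepsilon\,dW^i(t),\qquad\varepsilon\in(0,1].
\end{align}
Here $(W^1,\ldots,W^N)$ is a standard $Nd$-dimensional Brownian motion for a filtration in which the data are known at time zero. Controls are adapted to this filtration.

\begin{theorem}\label{thm:noise}
Let {\bf(A)} hold and $N\geq4$. For every $\iota\in(0,1]$ and every adapted control, the solution of \eqref{eq:noisy} satisfies
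\[
\Ex[\ell_N(\theta)]\geq\B-C\varepsilon^{-2}N^{-1/(6d+8)}.
\]
Suppose also that $\nu$ has pure label noise, $\varepsilon_N\to0$ and $\varepsilon_N^2N^{1/(6d+8)}\to\infty$. Then, for any $(\iota_N)$, the optimal values tend to $\B$, and $\Ex[R(\theta_N)]\to0$ for every minimizing sequence.
\end{theorem}

\begin{proof}
The second assertion follows from the first, because the zero control costs $\B+O(\varepsilon^2)$. The identity \eqref{eq:expand} remains valid, so it suffices to bound $\Ex|\lc\zeta,X(t)\rc|$. Note that $\Ex\|X(t)\|^2\leq C$.

Fix a coordinate $l$ and put $a_i:=\zeta^i_l/C$, so that $|a_i|\leq1$. Let $h:=N^{-1/(3d+4)}$, and let $G_i$ be the Gaussian density on $\R^d$ with mean $X^i$ and covariance $h^2I$. Define
\[
p:=\frac1N\sum_iG_i,\qquad m_i:=\frac{G_i}{Np},\qquad u:=\sum_ia_im_i,\qquad Q:=\int u^2p\,dx.
\]
We have $\frac1N\sum_ia_iX_l^i=\int x_lup\,dx$. The Cauchy--Schwarz inequality then gives
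\begin{align}\label{eq:CS}
\Ex|\lc\zeta_l,X_l(t)\rc|\leq C(\Ex[Q(t)])^{1/2}.
\end{align}
We show that $\Ex[Q(t)]\leq Ch\varepsilon^{-4}$.

\emph{Step 1: a sampling estimate.} Let
\[
S:=\frac1N\sum_i\int m_i\Big(1+\frac{|x-X^i|^2}{h^2}\Big)G_i\,dx.
\]
Since $\sum_im_i=1$ and $(1+|x-X^i|^2/h^2)G_i\leq Ch^{-d}$, the ball $|x|\leq h^{-2}$ contributes at most $Ch^{-3d}/N=Ch^4$. Outside this ball, $m_i\leq h^4|x|^2$, so the contribution is at most $Ch^4(1+\|X\|^2)$. Thus $\Ex[S(t)]\leq Ch^4$. The $a_i$ are independent and centered given the inputs, so $\Ex[Q(0)]\leq\Ex[S(0)]\leq Ch^4$.

\emph{Step 2: time spent at small variance.} Let $v_s$ be the empirical variance of channel $s$. Its drift is at least $-2M\sqrt{v_s}+\varepsilon^2(1-1/N)$, and its quadratic variation has density $4\varepsilon^2v_s/N$. By It\^o's formula, $\psi_s:=\sqrt{v_s+h^2}$ has drift at least
\[
-M+\frac{\varepsilon^2(1-2/N)}{2\psi_s}\geq-M+\frac{\varepsilon^2}{4\psi_s}.
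\]
Its martingale part has bounded quadratic variation, and $\Ex[\psi_s(T)]\leq C$. Hence
\[
\Ex\int_0^T\psi_s^{-1}dt\leq C\varepsilon^{-2}.
\]

\emph{Step 3: evolution of $Q$.} As a function of $(X^1,\ldots,X^N)$, $Q$ is $C^2$ with bounded gradient. Differentiation and integration by parts give
\begin{align*}
\nabla_{X^i}Q&=-\frac1N\int(2ua_i-u^2)\nabla G_i\,dx=\frac2N\int(a_i-u)G_i\nabla u\,dx,\\
\sum_i\Delta_{X^i}Q&=-2\int p|\nabla u|^2dx+\frac2{N^2}\sum_i\int(a_i-u)^2\frac{|\nabla G_i|^2}{p}dx.
\end{align*}
These operations are justified by Gaussian decay, since $|u|\leq1$, $G_i/p\leq N$, and $\nabla u$ is bounded for each configuration. The last term is at most $8h^{-2}S$.

Write the drift of $X^i$ as $f_t(X^i)$. The random field $f_t$ is common to all samples, and its Lipschitz constant is at most $K\max_sv_s^{-1/2}$. Set $\Xi:=\frac1N\sum_i(a_i-u)f_t(X^i)G_i$. The drift of $Q$ is at most
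\[
\int\{2\nabla u\cdot\Xi-\varepsilon^2p|\nabla u|^2\}dx+4h^{-2}S\leq\varepsilon^{-2}\int\frac{|\Xi|^2}{p}dx+4h^{-2}S.
\]
We have $\sum_i(a_i-u)m_i=0$ and $\sum_i(a_i-u)^2m_i\leq1$. Hence, for any vector $c(x)$,
\[
\frac{|\Xi|^2}{p}\leq\frac1N\sum_i|f_t(X^i)-c(x)|^2G_i.
\]
The choices $c=0$ and $c=f_t$ give
\[
\int\frac{|\Xi|^2}{p}dx\leq C\min\Big\{1,\max_s\frac{h^2}{v_s}\Big\}\leq Ch\sum_{s=1}^d\psi_s^{-1}.
\]
Steps 1 and 2 now yield $\Ex[Q(t)]\leq C(h^4+h\varepsilon^{-4}+h^2)\leq Ch\varepsilon^{-4}$. Summing \eqref{eq:CS} over $l$ completes the proof.
\end{proof}

\begin{remark}
The conclusion of Theorem~\ref{thm:noise} can fail when the noise is a larger negative power of $N$. In either example of Theorem~\ref{thm:negative}, take $\Lambda_N=\Lambda$ and $\varepsilon_N\leq N^{-\Lambda-1}$. For a control depending only on the data, \eqref{eq:F} shows that the noisy and noiseless states differ by at most
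\[
e^{LT}\varepsilon_N\sup_t\|W(t)\|\leq N^{-1}\sup_t\|W(t)\|.
\]
The noisy optimal values thus have upper limit at most $\B-g_0$. The noisy population value is still at least $\B$.
\end{remark}

\section{Concluding Remarks and Future Directions}\label{sec:conclusion}

For ReLU networks without injected noise, the approximation of the sampled problem by the population problem extends down to $\iota$ of order $(\log N)^{-2}$, and in general no further. The derivative penalty changes the dimension-free constant for overfitting, but not this order. Injected noise prevents overfitting once $N$ exceeds a power of $1/\varepsilon$, whatever the value of $\iota$.

Some questions remain. In a fixed dimension $d\geq3$, and for small penalties, our results only place the critical value of $\Lambda_N$ for $\nu_{d-2,0}$ in the interval $[\gamma,\gamma+6/(d-2)]$. For general data, we exclude overfitting up to $\gamma$, but we prove $V_N-V_\infty\to0$ only up to $1/(2d+4)$. The construction uses the homogeneity and the kink of the ReLU, and the threshold for the logistic activation may be of a different order. Finally, the counterexamples concern global minimization with full-batch statistics. Whether a gradient method finds weights which collapse the variance is a separate problem.

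\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:interpolation}]
We combine duality with the Fourier argument of \cite{Barron}. Let ${\cal K}\subset\R^N$ be the convex hull of the vectors $\pm((v\cdot(z_i,1))^+)_{i\leq N}$ with $|v|=1$. This set is compact, and its support function is
\[
M(y):=\max_{|v|=1}\Big|\sum_iy_i(v\cdot(z_i,1))^+\Big|,\qquad y\in\R^N.
\]
Let $A:=4\sqrt k$. For a smooth function $f$ and $|u|\leq A$, Taylor's formula reads
\[
f(u)=f(-A)+f'(-A)(u+A)^++\int_{-A}^Af''(t)(u-t)^+dt.
\]
Write $\omega\in\R^k$ as $|\omega|e$ with $|e|=1$. Apply the formula to $f(u)=\exp(\sqrt{-1}\,|\omega|u)$ and $u=e\cdot z_i$. The constant $1$ and the functions $(e\cdot z-t)^+$, $|t|\leq A$, are bounded multiples of functions $(v\cdot(z,1))^+$ with $|v|=1$. It follows that
\begin{align}\label{eq:fourier}
\Big|\sum_iy_i\exp(\sqrt{-1}\,\omega\cdot z_i)\Big|\leq C_k(1+|\omega|^2)M(y).
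\end{align}

Now let $\omega$ be centered Gaussian with covariance $s^2I$, where $s^2:=2h^{-2}\log(2N)\geq1$. The mean square of the left side of \eqref{eq:fourier} is
\[
\sum_{i,j}y_iy_je^{-s^2|z_i-z_j|^2/2}\geq|y|^2-\frac1{2N}\Big(\sum_i|y_i|\Big)^2\geq\frac{|y|^2}2.
\]
Hence $|y|\leq C_ks^2M(y)$. Consequently,
\[
y\cdot\xi\leq\sqrt N\,|y|\leq C_k\sqrt N\,s^2M(y)\qquad\text{for all }y\in\R^N.
\]
By the separation theorem, $\xi\in C_k\sqrt N\,s^2\,{\cal K}$. Carath\'eodory's theorem gives a representation with at most $N+1$ terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The right side of \eqref{eq:r} is Lipschitz in $r$ and vanishes at $r=0$. Thus $r>0$, and clearly $|r'|\leq g$. Moreover,
\[
\pm\frac{d}{dt}\Phi(r)=g\,\frac{r+\sqrt\iota}{\sqrt{r^2+\iota}}\geq g.
\]
For the proposed trajectory, $\hat X_l=rp/\sqrt{r^2+\iota}$, so $\max_i|\hat X^i_l|\leq4q$. The received quantity $g(4q\pm\hat X_l)$ is therefore nonnegative, and it equals $4qg+r'p$. Hence the proposed trajectory solves the equation of channel $l$. This equation involves no other channel, and its solution is unique by \eqref{eq:F}.
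\end{proof}

\end{document}
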